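\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\C{\mathcal{C}}
\def\Ca{\mathcal{C}_{\mathrm a}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}_{\mu,L}}
\def\HH{\mathcal{H}}
\def\tp{\mathsf{T}}
\def\rTM{\rho_{\mathrm{TM}}}
\def\rHB{\rho_{\mathrm{HB}}}
\newcommand{\dist}[1]{[\![#1]\!]}

\title{\bf Minimal Internal Models and Optimal First-Order Methods\\
for Time-Varying Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-invariant method that exactly tracks the optimizer of every
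time-varying smooth strongly convex problem needs a pole at each harmonic of the
exosystem. For almost every choice of frequencies, however, there are infinitely
many harmonics, and no such method exists. In this paper, we prove a quantitative
internal model principle that covers this case. For almost all exosystems with $r$
independent frequencies, tracking an analytic optimizer to accuracy $\varepsilon$
takes $\Theta(\log^r(1/\varepsilon))$ states for time-invariant linear methods and
$\Theta(\log^{r+1}(1/\varepsilon))$ iterations for arbitrary deterministic methods.
We determine both leading constants and attain them with explicit linear
algorithms.
\end{abstract}

\section{Introduction}

A first-order method can be read as a linear controller closed around a gradient
oracle, and this reading has turned algorithm design into a problem of robust
control~\cite{LRP,SE}. When an exosystem drives the objective, the controller must
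also be able to reproduce the motion of the optimizer. This is the internal model
principle~\cite{FW,BV}.

Van Scoy and Bianchin~\cite{VB26} recently combined the two ideas. Their main
theorem states that a linear time-invariant (LTI) method tracks the optimizer of
every smooth strongly convex objective at a given rate exactly when it is robustly
stable at that rate and has a pole at each \emph{harmonic}, that is, at each product
of exosystem eigenvalues. Methods of this form are then synthesized from linear
matrix inequalities.

The set of harmonics, however, is finite only when all the eigenvalues are roots of
unity. One sinusoid whose period is an irrational number of samples already has
infinitely many. The theorem then says only that LTI methods fail. It does not say
how large a model is needed for a prescribed accuracy, or how fast other methods
can converge.

{\it Contributions:}
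We answer both questions, with exact leading constants, when the optimizer depends
analytically on the exosystem. Let $r$ be the number of independent frequencies and
$\kappa$ the condition ratio. For almost all frequencies and an explicit constant
$v$, we prove the following.
\begin{itemize}
\item The least order of an LTI method with asymptotic error $\varepsilon$ is
asymptotic to $v\log^r(1/\varepsilon)$ (Theorem~\ref{thm:size}). The case $r=0$
recovers the pole count of~\cite{VB26}.
\item The least number of iterations after which a deterministic method can keep
the error below $\varepsilon$ is asymptotic to
$v\log^{r+1}(1/\varepsilon)/((r+1)\log(1/\rho))$ (Theorem~\ref{thm:rate}).
For analytic objectives, $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. If only the
optimizer is analytic and $r\ge1$, then $\rho=\frac{\kappa-1}{\kappa+1}$, so
acceleration is impossible.
\end{itemize}
Our proofs do not use the results of~\cite{VB26}.

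{\it Related works:}
The closest work is~\cite{VB26}. Internal models for quadratic objectives were
designed in~\cite{BCZ}. For quadratic objectives and models with $n$ modes, the rate
of LTI methods is at least $(\frac{\kappa-1}{\kappa+1})^{1/n}$ at minimal
order~\cite{VB25}, and at least $(\frac{\sqrt\kappa-1}{\sqrt\kappa+1})^{1/n}$ at any
order when the variation is polynomial~\cite{WPS}. These bounds concern finitely
many modes. The nonlinear internal models of~\cite{BV} track exactly, but are built
from the objective, which is unknown here. When only the drift per step is bounded,
the error does not vanish~\cite{MBD}. In output regulation, truncated harmonic
models give approximate regulation for periodic~\cite{APM} and almost
periodic~\cite{LLWX} signals; we know of no matching lower bounds on their order or
convergence time. For periodic problems, the optimal rate over general objectives
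follows by combining the delay line of repetitive control~\cite{HYON} with the
static results of~\cite{VFL,DT}. We include that case for completeness, and the
substance of this paper is the case $r\ge1$. Other borrowed techniques are credited
where they are used.

{\it Notation:}
For $0<\mu<L$, the set of $L$-smooth and $\mu$-strongly convex functions is $\F$.
We put
\[
 \kappa=\frac L\mu,\qquad \gamma=\frac{\kappa-1}{\kappa+1},\qquad
 \rTM=1-\frac1{\sqrt\kappa},\qquad \rHB=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The last three are the static rates of gradient descent, of the triple momentum
method, and of the heavy ball method on quadratics. We write $\|\cdot\|$ for
Euclidean and operator norms, $\dist{x}$ for the distance from $x$ to $\Z$, and
$\zeta$ for the argument of a transfer function. Terms $O(\cdot)$ and $o(\cdot)$ may
depend on the data that define a problem class. Unless stated otherwise, they do not
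depend on the objective or its dimension.

\section{Problem Setup}

At each iteration $k\ge0$, we wish to minimize $f(z,\theta_k)$ over $z\in\R^d$. We
start from the two basic assumptions of~\cite{VB26}.

\begin{assumption}[Objective]\label{as:obj}
We have $f(\cdot,\theta)\in\F$ for each $\theta\in\R^p$.
\end{assumption}

\begin{assumption}[Exosystem]\label{as:exo}
We have $\theta_{k+1}=S\theta_k$, where the known real matrix $S$ has eigenvalues of
modulus one and bounded powers. The initial state $\theta_0$ is unknown.
\end{assumption}

Let $\Omega$ be the set of all products of eigenvalues of $S$. It is a finitely
generated subgroup of the unit circle. Hence there are integers $N\ge1$ and $r\ge0$
and a vector $\varphi\in\R^r$, with $1,\varphi_1,\dots,\varphi_r$ rationally
independent, such that each harmonic has a unique expression
\[
 \omega=e^{2\pi\mathrm i(j/N+m\cdot\varphi)},\qquad j\in\Z/N\Z,\quad m\in\Z^r.
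\]
Thus $\Omega$ is finite exactly when $r=0$.

Define the \emph{phase} $\tau_k=(k,k\varphi)$ in the group
$\T=(\Z/N\Z)\times(\R/\Z)^r$. The characters of $\T$ are
$\chi_\omega(l,\psi)=e^{2\pi\mathrm i(jl/N+m\cdot\psi)}$, and
$\chi_\omega(\tau_k)=\omega^k$. By Weyl's criterion, the phases are equidistributed
in $\T$. The matrix $S$ is diagonalizable, so we can split
$\theta_0=\sum_\lambda\theta^{(\lambda)}$ along its eigenspaces. Then
$\theta_k=\vartheta(\tau_k)$ with
$\vartheta=\sum_\lambda\theta^{(\lambda)}\chi_\lambda$. We therefore work with
\emph{instances}
\[
 F(z,\tau)=f(z,\vartheta(\tau)),\qquad
 z^\star(\tau)=\arg\min_z F(z,\tau).
\]
If $\theta_0$ excites every eigenspace, then $\vartheta$ is injective, and every $F$
with $F(\cdot,\tau)\in\F$ for all $\tau$ arises in this way.

When $r\ge1$ no phase is visited twice, so tracking requires some regularity in
$\tau$. Fix any norm $|\cdot|_*$ on $\R^r$ and a constant $M\ge\max\{1,L\}$. We call
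$\deg\omega=|m|_*$ the \emph{degree} of the harmonic $\omega$.

\begin{definition}[Problem classes]
The class $\C$ consists of all $F$, in all dimensions $d$, such that
$F(\cdot,\tau)\in\F$ for all $\tau$ and
\[
 z^\star=\sum_{\omega\in\Omega}c_\omega\chi_\omega
 \quad\text{with}\quad \|c_\omega\|\le Me^{-\deg\omega}.
\]
The class $\Ca$ consists of those $F\in\C$ for which there is a function
$Q=\sum_\omega Q_\omega\chi_\omega$, with values in the real symmetric matrices, such
that
\begin{equation}\label{eq:Ca}
 \|Q_\omega\|\le Me^{-(\deg\omega)/M},\qquad
 \|\nabla_zF(z^\star(\tau)+y,\tau)-Q(\tau)y\|\le M\|y\|^2
 \quad\text{for all }\omega,\ y,\ \tau.
\end{equation}
\end{definition}

Necessarily $\mu I\preceq Q(\tau)\preceq LI$. Every real analytic $f$ that satisfies
Assumption~\ref{as:obj} gives an instance in $\Ca$ for some $M$ and some norm.
Indeed, $z^\star$ and the Hessian $Q$ at $z^\star$ are then analytic on $\T$, so
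their Fourier coefficients decay exponentially. The second bound in~\eqref{eq:Ca}
follows from Taylor's theorem for $\|y\|\le1$ and from $L$-smoothness for $\|y\|>1$.

A \emph{method} is a deterministic rule that selects $z_k$ from
$w_0,\dots,w_{k-1}$, where $w_j=\nabla_zF(z_j,\tau_j)$. It may use $S$, $\mu$, $L$,
$M$, the norm, and $d$. Its tracking error is $e_k=z_k-z^\star(\tau_k)$. A method is
\emph{linear} if $z_k=\sum_{j<k}h_{kj}w_j$ for fixed real scalars $h_{kj}$. The LTI
methods of~\cite{VB26} have the form
\begin{equation}\label{eq:lti}
 x_{k+1}=(A\otimes I_d)x_k+(B\otimes I_d)w_k,\qquad z_k=(C\otimes I_d)x_k.
\end{equation}
Their \emph{order} is the size of $A$, and their scalar transfer function is
$G(\zeta)=C(\zeta I-A)^{-1}B$.

\begin{problem}\label{prob}
For $\K\in\{\C,\Ca\}$, find the asymptotic behavior of the following quantities, and
find methods that attain it.
\begin{itemize}
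\item[(a)] The least order $n(\varepsilon,\K)$ of an LTI method such that
$\limsup_k\|e_k\|\le\varepsilon$ for all $F\in\K$ and all $x_0$.
\item[(b)] The minimax error
$\E_k(\K)=\inf_{\text{methods}}\,\sup_{F\in\K}\,\sup_{j\ge k}\|e_j\|$.
\end{itemize}
\end{problem}

Assumptions~\ref{as:obj} and~\ref{as:exo} hold throughout. Some results also exclude
frequencies that are abnormally close to a resonance.

\begin{assumption}[Generic frequencies]\label{as:dio}
For each $\eta>0$ there is $c>0$ such that, for all integers $h\ge1$ and all nonzero
$m\in\Z^r$,
\[
 \prod_{i=1}^r\dist{h\varphi_i}\ge c\,h^{-1-\eta}
 \qquad\text{and}\qquad \dist{m\cdot\varphi}\ge c\,\|m\|^{-r-\eta}.
\]
\end{assumption}

This is automatic when $r=0$. It holds for almost every $\varphi$ by the
Borel--Cantelli lemma. It also holds whenever the $\varphi_i$ are algebraic, by a
theorem of Schmidt~\cite{Sch}.

\section{Internal Model Truncation}

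In this section, we state our solution of Problem~\ref{prob}. It depends on the
exosystem only through the growth of the sets
$\Omega_t=\{\omega\in\Omega:\deg\omega\le t\}$. Define
\[
 v=N\cdot\operatorname{vol}\{x\in\R^r:|x|_*\le1\},\qquad\text{with }v=N\text{ if }r=0.
\]
Counting lattice points gives, as $t\to\infty$,
\begin{equation}\label{eq:count}
 |\Omega_t|\sim vt^r,\qquad
 \sum_{\omega\in\Omega_t}(t-\deg\omega)\sim\frac{v\,t^{r+1}}{r+1},\qquad
 \sum_{\omega\notin\Omega_t}e^{-\deg\omega}=O(t^re^{-t}).
\end{equation}

\begin{example}\label{ex}
Suppose that the exosystem generates $r$ sinusoids with frequencies $2\pi\varphi_i$,
so that $N=1$. Suppose that $z^\star$ is analytic and bounded by $M$ when the $r$
angles have imaginary parts smaller than $\sigma$ in modulus. Then we may take
$|m|_*=\sigma\sum_i|m_i|$, and $v=(2/\sigma)^r/r!$.
\end{example}

\begin{theorem}[Size of the internal model]\label{thm:size}
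Let Assumption~\ref{as:dio} hold and let $\K\in\{\C,\Ca\}$. Then
\[
 n(\varepsilon,\K)=(1+o(1))\,v\log^r(1/\varepsilon)\qquad\text{as }\varepsilon\to0.
\]
The upper bound is attained by~\eqref{eq:G} and does not need
Assumption~\ref{as:dio}.
\end{theorem}

\begin{theorem}[Optimal convergence]\label{thm:rate}
Let Assumption~\ref{as:dio} hold. Then, as $k\to\infty$,
\begin{equation}\label{eq:law}
 \log\frac1{\E_k(\K)}=(1+o(1))
 \left(\frac{(r+1)\,k\log(1/\rho)}{v}\right)^{\frac1{r+1}},
 \qquad
 \rho=\begin{cases}
 \rHB&\text{if }\K=\Ca,\\
 \rTM&\text{if }\K=\C,\ r=0,\\
 \gamma&\text{if }\K=\C,\ r\ge1.
 \end{cases}
\end{equation}
In each case a single linear method, independent of the horizon and the dimension,
attains~\eqref{eq:law}. For $\K=\C$, the upper bound on $\E_k$ does not need
Assumption~\ref{as:dio}.
\end{theorem}

The methods are constructed in Section~\ref{sec:design}, and the proofs are completed
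in the appendix.

Both theorems have a simple reading. Put $t=\log(1/\varepsilon)$. The harmonics whose
amplitude can exceed $\varepsilon$ are essentially those in $\Omega_t$, and
Theorem~\ref{thm:size} says that each of them costs one state. The harmonic $\omega$
must be reduced by a factor $e^{t-\deg\omega}$, which would take a static method of
rate $\rho$ about $(t-\deg\omega)/\log(1/\rho)$ iterations. By~\eqref{eq:count},
Theorem~\ref{thm:rate} says that these costs add up exactly. The same sum governs
the metric entropy of analytic functions~\cite{KT}.

\section{Algorithm Design}\label{sec:design}

We now give the three designs behind the upper bounds. Each uses the standard
contraction property of a gradient step on $\F$,
\begin{equation}\label{eq:sector}
 \bigl\|e_k-\tfrac2{L+\mu}w_k\bigr\|\le\gamma\|e_k\|.
\end{equation}

\subsection{Time-invariant design}

Let $a(\zeta)=\prod_{\omega\in\Omega_t}(\zeta-\omega)$ and
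$b(\zeta)=\prod_{\omega\in\Omega_t}(\zeta-\varrho^2\omega)$, where $n=|\Omega_t|$ and
$\varrho=\gamma^{1/(2n)}$. Both polynomials are real. We take the controllable
canonical realization, of order $n$, of
\begin{equation}\label{eq:G}
 G(\zeta)=\frac{a(\zeta)-b(\zeta)}{\mu\,a(\zeta)}.
\end{equation}
The analysis is a small-gain argument of the kind used for sector bounds
in~\cite{FX}.

\begin{proposition}\label{prop:lti}
For all $F\in\C$ and all $x_0$, the method~\eqref{eq:G} satisfies
$\limsup_k\|e_k\|=O(t^{3r/2}e^{-t})$.
\end{proposition}

\begin{proof}
Let polynomials act on sequences through the forward shift. Every trajectory
satisfies $\mu\,az=(a-b)w$. By~\eqref{eq:sector}, we can write
$w=\frac\mu{1-\gamma}(e-y)$ with $\|y_k\|\le\gamma\|e_k\|$. The polynomial $a$
annihilates the harmonics in $\Omega_t$, so
\[
 (b-\gamma a)e=(b-a)y-(1-\gamma)a\delta,\qquad
 \delta_k=\sum_{\omega\notin\Omega_t}c_\omega\omega^k.
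\]
Hence $e$ is the sum of $Uy+(U-1)\delta$, where $U=(b-a)/(b-\gamma a)$, and a free
response.

The identity
$|\zeta-\varrho^2\omega|^2-\varrho^2|\zeta-\omega|^2
=(1-\varrho^2)(|\zeta|^2-\varrho^2)$
shows that $u=\sqrt\gamma\,a/b$ has modulus at most one on $|\zeta|\ge\varrho$. In
that region, $b-\gamma a=b(1-\sqrt\gamma u)$ therefore has no zero, and
\[
 |U|=\gamma^{-1/2}\left|\frac{\sqrt\gamma-u}{1-\sqrt\gamma u}\right|\le\gamma^{-1/2}.
\]
Put $\|e\|_{[k]}^2=\sum_{j=0}^k\varrho^{2(k-j)}\|e_j\|^2$. By causality and
Parseval's identity, $U$ has gain at most $\gamma^{-1/2}$ in this seminorm. It
follows that
\[
 (1-\sqrt\gamma)\|e\|_{[k]}\le
 \frac{1+\gamma^{-1/2}}{\sqrt{1-\varrho^2}}\,\sup_j\|\delta_j\|+c\,\varrho^k,
\]
where $c$ accounts for the free response and depends on the trajectory. Since
$\|e_k\|\le\|e\|_{[k]}$ and $(1-\varrho^2)^{-1}=O(n)$, the claim follows
from~\eqref{eq:count}.
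\end{proof}

\subsection{Exact tracking for general objectives}

To drive the error to zero, we embed all the harmonics and let the gain vary in time.
We use the real basis
$\xi_\omega=\operatorname{Re}\chi_\omega+\operatorname{Im}\chi_\omega$. For
$\omega\ne\pm1$, the pair $(\xi_\omega,\xi_{\bar\omega})$ is a fixed unitary
transformation of $(\chi_\omega,\chi_{\bar\omega})$, and one time step rotates it by a
fixed angle. For $\omega=\pm1$, we have $\xi_\omega=\chi_\omega$. Define
\[
 W_\omega=(1+\deg\omega)^{r+1}e^{-2\deg\omega},\qquad
 \phi_k=\bigl(W_\omega^{1/2}\xi_\omega(\tau_k)\bigr)_{\omega\in\Omega}\in\ell^2(\Omega).
\]
Then $\phi_{k+1}=D\phi_k$ for an orthogonal operator $D$. Moreover,
$z^\star(\tau_k)=X^\star\phi_k$ for an operator $X^\star:\ell^2(\Omega)\to\R^d$ whose
squared Hilbert--Schmidt norm is $\sum_\omega\|c_\omega\|^2/W_\omega=O(1)$.

Starting from $X_0=0$ and $P_0=I$, and writing $s_k=\phi_k^\tp P_k\phi_k$, we set
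\begin{equation}\label{eq:dil}
 z_k=X_k\phi_k,\qquad
 X_{k+1}=X_k-\frac{2}{L+\mu}\,\frac{w_k\phi_k^\tp P_k}{s_k},\qquad
 P_{k+1}=P_k-(1-\gamma^2)\frac{P_k\phi_k\phi_k^\tp P_k}{s_k}.
\end{equation}
This method is linear, and its coefficients can be computed from the scalars
$\phi_i^\tp\phi_j$. The update of $P_k$ is a space dilation in the sense of
Shor~\cite{Shor}, and also a modified Riccati recursion, whose monotonicity is known
from~\cite{Sin}. The determinant estimate below resembles the information gain bounds
of~\cite{SKKS}.

\begin{proposition}\label{prop:dil}
For all $F\in\C$, the method~\eqref{eq:dil} satisfies
\[
 \log(1/\|e_k\|)\ge(1-o(1))\bigl((r+1)k\log(1/\gamma)/v\bigr)^{1/(r+1)}.
\]
\end{proposition}

\begin{proof}
We first show that $\|e_k\|^2=O(s_k)$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:inv}
 P_{k+1}^{-1}=P_k^{-1}+(\gamma^{-2}-1)\,\phi_k\phi_k^\tp/s_k.
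\end{equation}
Let $E_k=X_k-X^\star$ and $V_k=\operatorname{tr}(E_kP_k^{-1}E_k^\tp)$, and put
$y_k=e_k-\frac2{L+\mu}w_k$. Then $E_k\phi_k=e_k$ and $E_{k+1}\phi_k=y_k$. Expanding
the square gives
$\operatorname{tr}(E_{k+1}P_k^{-1}E_{k+1}^\tp)=V_k+(\|y_k\|^2-\|e_k\|^2)/s_k$.
By~\eqref{eq:inv} and~\eqref{eq:sector},
\[
 V_{k+1}=V_k+\bigl(\gamma^{-2}\|y_k\|^2-\|e_k\|^2\bigr)/s_k\le V_k.
\]
The Cauchy--Schwarz inequality yields $\|e_k\|^2\le s_kV_k\le s_kV_0=O(s_k)$.

Next, we show that $s_k$ is nonincreasing. The operators $\tilde P_k=D^{-k}P_kD^k$
satisfy $\tilde P_{k+1}=D^\tp\Phi(\tilde P_k)D$, where
\[
 x^\tp\Phi(P)x=\gamma^2x^\tp Px
 +(1-\gamma^2)\min_{\alpha\in\R}\,(x-\alpha\phi_0)^\tp P(x-\alpha\phi_0).
\]
The map $\Phi$ is monotone and $\tilde P_1\preceq I=\tilde P_0$. By induction,
$\tilde P_k$ is nonincreasing, and so is $s_k=\phi_0^\tp\tilde P_k\phi_0$.

Finally, define $t_k$ by $e^{2t_k}=2(\gamma^{-2}-1)k/s_k$. By~\eqref{eq:inv}, the
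monotonicity of $s_k$, and $\xi_\omega^2\le2$, the diagonal entries of $P_k^{-1}$ are
at most $1+e^{2t_k}W_\omega$. Each update in~\eqref{eq:inv} multiplies the
determinant by $\gamma^{-2}$. This determinant is well defined because $P_k^{-1}-I$
has finite rank. Hadamard's inequality, applied to finite sections, gives
\[
 2k\log(1/\gamma)\le\sum_{\omega\in\Omega}\log\bigl(1+e^{2t_k}W_\omega\bigr).
\]
In particular, $t_k\to\infty$. Each term with $\deg\omega\le2t_k$ is at most
$2\max\{t_k-\deg\omega,0\}+O(\log t_k)$, and the other terms sum to $o(1)$.
By~\eqref{eq:count}, we obtain $k\log(1/\gamma)\le(1+o(1))\,vt_k^{r+1}/(r+1)$. The
claim follows because $\|e_k\|=O(\sqrt k\,e^{-t_k})$.
\end{proof}

\subsection{Acceleration for analytic objectives}

Momentum relies on seeing the same objective repeatedly, which need not happen when
$r\ge1$. We recover repetition by treating the whole function $z^\star$ as the
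unknown. A block of consecutive gradients, once interpolated, then acts as one
gradient of a static problem in $L^2(\T;\R^d)$. To obtain the exact constant, a block
may use only about one sample per harmonic.

We interpolate on a slight enlargement of $\Omega_t$. If $r=0$, let
$\Gamma_t=\Omega$. Otherwise, tile $\Z^r$ by a regular grid of cubes with
$2\lceil t^{1-1/(4r)}\rceil+1$ points per side, one of them centered at the origin.
Let $\Gamma_t$ consist of the harmonics whose index $m$ lies in one of the
$O(t^{1/4})$ cubes that meet $\{|m|_*\le t\}$. This set is closed under conjugation,
and $\Omega_t\subseteq\Gamma_t\subseteq\Omega_{t+o(t)}$. The following lemma is proved
in the appendix.

\begin{lemma}[Distribution of the harmonics]\label{lem:nodes}
Let Assumption~\ref{as:dio} hold. There is $c>0$ such that, for all large $t$,
distinct points of $\Gamma_t$ are at least $c\,t^{-r-1/2}$ apart. Moreover, for each
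$\omega\in\Gamma_t$, the polynomial
$a_\omega(\zeta)=\prod_{\omega'\in\Gamma_t\setminus\{\omega\}}(\zeta-\omega')$
satisfies
\[
 |a_\omega(\omega)|\ge e^{-t^{1/3}}\qquad\text{and}\qquad
 \max_{|\zeta|=1}|a_\omega(\zeta)|\le e^{t^{1/3}}.
\]
\end{lemma}

For functions on $\T$, let $\|\cdot\|_\infty$ be the supremum norm and $\|\cdot\|_2$
the $L^2$ norm of the uniform probability measure. Let $\Pi_t$ be the orthogonal
projection onto the functions with spectrum in $\Omega_t$.

Given $g:\T\to\R^d$ and $n=|\Gamma_t|$ consecutive phases
$\tau_k,\dots,\tau_{k+n-1}$, let $\mathcal I_tg$ be the unique function with spectrum
in $\Gamma_t$ that equals $g$ at these phases. By uniqueness, it is real. If
$a_\omega(\zeta)/a_\omega(\omega)=\sum_jl_{\omega j}\zeta^j$, then the coefficient of
$\chi_\omega$ in $\mathcal I_tg$ is $\omega^{-k}\sum_jl_{\omega j}\,g(\tau_{k+j})$.
Lemma~\ref{lem:nodes} gives $|l_{\omega j}|\le e^{2t^{1/3}}$. Hence, for all large $t$
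and all $k$,
\begin{equation}\label{eq:interp}
 \|\mathcal I_tg\|_2\le n^{3/2}e^{2t^{1/3}}\|g\|_\infty\le e^{3t^{1/3}}\|g\|_\infty.
\end{equation}

The method runs Polyak's heavy ball recursion~\cite{Pol} in stages. Let $\rho=\rHB$
and $\alpha=4/(\sqrt L+\sqrt\mu)^2$. A stage of \emph{level} $\ell$ receives a
function $u$ and sets
\[
 t=\ell+\ell^{3/4},\qquad t'=\ell+2\ell^{3/4},\qquad
 J=\Bigl\lceil\frac{\ell^{1/2}+\ell^{1/4}}{\log(1/\rho)}\Bigr\rceil,\qquad
 u_{-1}=u_0=\Pi_tu.
\]
For $i=0,\dots,J-1$, it selects $z_k=u_i(\tau_k)$ during the next $|\Gamma_{t'}|$
iterations. The gradients it receives are samples of
$g_i(\tau)=\nabla_zF(u_i(\tau),\tau)$, from which it computes
\begin{equation}\label{eq:hb}
 u_{i+1}=u_i-\alpha\,\Pi_t\mathcal I_{t'}g_i+\rho^2(u_i-u_{i-1}).
\end{equation}
It then passes $u_J$ to a stage of level $\ell+\ell^{1/2}$.

The first stage has a large fixed level $\ell_0$, and its input is prepared as
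follows. Put $\eta=(1-\gamma)e^{-\ell_0}/4$. Partition $\T$ into finitely many boxes
with nonempty interior, on each of which $z^\star$ varies by at most $\eta$. One
partition serves all of $\C$. Store one vector per box, initially zero. At iteration
$k$, query the vector of the box that contains $\tau_k$, and update it by a gradient
step of size $2/(L+\mu)$.

Let $\delta$ be the distance from a stored vector to the value of $z^\star$ at a
fixed point of its box. By~\eqref{eq:sector}, a visit replaces $\delta$ by at most
$\gamma\delta+2\eta$. Every box is visited infinitely often, at times that do not
depend on $F$. After a fixed number of iterations, the stored vectors therefore form a
piecewise constant function $u$ with
$\|u-z^\star\|_\infty\le4\eta/(1-\gamma)=e^{-\ell_0}$. The whole method is linear.

\begin{proposition}\label{prop:hb}
Let Assumption~\ref{as:dio} hold and let $\ell_0$ be large enough. For all
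$F\in\Ca$, this method satisfies
\[
 \log(1/\|e_k\|)\ge(1-o(1))\bigl((r+1)k\log(1/\rHB)/v\bigr)^{1/(r+1)}.
\]
\end{proposition}

\begin{proof}
Consider a stage of large level $\ell$ whose input satisfies
$\|u-z^\star\|_2\le e^{-\ell}$. Put $y_i=u_i-\Pi_tz^\star$, so that $y_{-1}=y_0$ and
$\|y_0\|_2\le e^{-\ell}$. We prove by induction on $i\le J$ that
\begin{equation}\label{eq:ind}
 \|y_i\|_2\le(2i+1)\rho^ie^{-\ell}+\mu^{-1}e^{-\ell-\ell^{2/3}}.
\end{equation}

Suppose that~\eqref{eq:ind} holds for all indices $j<i$. For these indices,
$\|y_j\|_\infty\le|\Omega_t|^{1/2}\|y_j\|_2=O(\ell^{r/2}e^{-\ell})$. Let $Q'$ be the
part of the Fourier series of $Q$ with degree at most $\ell^{3/4}$. By
$L$-smoothness, \eqref{eq:Ca}, and~\eqref{eq:count}, there is $c>0$ such that
\[
 \|g_j-Q'y_j\|_\infty\le L\|z^\star-\Pi_tz^\star\|_\infty+M\|y_j\|_\infty^2
 +\|Q-Q'\|_\infty\|y_j\|_\infty\le e^{-\ell-c\ell^{3/4}}.
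\]
The function $Q'y_j$ has spectrum in $\Omega_{t'}$, so $\mathcal I_{t'}$ reproduces it
exactly. Thus $\Pi_t\mathcal I_{t'}g_j=\Pi_tQy_j+d_j$, where by~\eqref{eq:interp}
\[
 d_j=\Pi_t\mathcal I_{t'}(g_j-Q'y_j)+\Pi_t(Q'-Q)y_j
 \quad\text{satisfies}\quad \|d_j\|_2\le e^{-\ell-\ell^{2/3}}.
\]

On the range of $\Pi_t$, the operator $\Pi_tQ$ is self-adjoint with spectrum in
$[\mu,L]$. Since $\alpha\mu=(1-\rho)^2$ and $\alpha L=(1+\rho)^2$, the self-adjoint
operator $Y=(1+\rho^2-\alpha\Pi_tQ)/(2\rho)$ has norm at most one.
Recursion~\eqref{eq:hb} reads $y_{j+1}=2\rho Yy_j-\rho^2y_{j-1}-\alpha d_j$. In terms
of the Chebyshev polynomials $U_j$ of the second kind, its solution is
\[
 y_i=\rho^i\bigl(U_i(Y)-\rho\,U_{i-1}(Y)\bigr)y_0
 -\alpha\sum_{j=0}^{i-1}\rho^jU_j(Y)\,d_{i-1-j}.
\]
Now $\|U_j(Y)\|\le j+1$ and $\alpha\sum_{j\ge0}(j+1)\rho^j=1/\mu$. This
proves~\eqref{eq:ind}.

Taking $i=J$ and using $\rho^J\le e^{-\ell^{1/2}-\ell^{1/4}}$
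and~\eqref{eq:count}, we find $\|u_J-z^\star\|_2\le e^{-\ell-\ell^{1/2}}$. So every
stage receives an input of the required accuracy. During the stage of level $\ell$,
the tracking error is $O(\ell^{r/2}e^{-\ell})$. The duration of that stage is
\[
 J\,|\Gamma_{t'}|\sim\frac{v\,\ell^{r+1/2}}{\log(1/\rho)}
 \sim\frac{v\,\bigl((\ell+\ell^{1/2})^{r+1}-\ell^{r+1}\bigr)}{(r+1)\log(1/\rho)}.
\]
Summing over the stages, each iteration $k$ in the stage of level $\ell$ satisfies
$k\sim v\ell^{r+1}/((r+1)\log(1/\rho))$. The claim follows.
\end{proof}

\section{Numerical Illustration}

We now evaluate our formulas for $\mu=1$ and $L=10$, the parameters used
in~\cite{VB26}.

\subsection{Periodic variation}

The logistic regression example of~\cite{VB26} has $r=0$ and $N=6$, and the method
synthesized there has rate $0.9672$. By Theorem~\ref{thm:rate}, the optimal rate over
all smooth strongly convex objectives with this exosystem is
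$\rTM^{1/6}\approx0.9386$. On the class $\Ca$, which contains that example for
suitable $M$, it is $\rHB^{1/6}\approx0.8966$.

\subsection{Quasi-periodic variation}

Take one sinusoid of generic frequency, with $\sigma=1$ in Example~\ref{ex}. The
synthesis of~\cite{VB26} does not apply here. We make three observations.
\begin{itemize}
\item An LTI method needs about $2\log(1/\varepsilon)$ states, whatever the condition
ratio.
\item The minimax error is $\exp(-(c+o(1))\sqrt k)$, where $c\approx0.448$ on $\C$
and $c\approx0.809$ on $\Ca$. Exact tracking is possible, but no method guarantees an
exponential rate.
\item The lower bounds need some condition on the frequency. Suppose that
$\dist{q\varphi}\le e^{-q^2}$ for infinitely many $q$. For such $q$, the method
$z_{k+q}=z_k-\frac2{L+\mu}w_k$ satisfies $\|e_{k+q}\|\le\gamma\|e_k\|+O(e^{-q^2})$.
Started at zero, it reaches accuracy $O(e^{-q^2})$ with $q$ states and $O(q^3)$
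iterations. A generic frequency would require $\Theta(q^2)$ states and $\Theta(q^4)$
iterations.
\end{itemize}

\section{Conclusions}

We extended the internal model theorem of~\cite{VB26} from finitely many harmonics to
almost all exosystem frequencies. For analytic optimizers, we found the least order
of an LTI method and the least convergence time of any deterministic method, both with
exact leading constants. As in the static theory, the bound on the convergence time is
a worst case over all dimensions, and faster convergence may be possible in a fixed
dimension. Open questions include randomized methods, adaptation to unknown
analyticity constants, and acceleration without Assumption~\ref{as:dio}.

\appendix

\section{Proof of Lemma~\ref{lem:nodes}}

The proof uses the exponential sum estimates of discrepancy theory~\cite{KN}. If
$r=0$, the set $\Gamma_t$ is fixed and there is nothing to prove, so let $r\ge1$.

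Let $\omega\ne\omega'$ in $\Gamma_t$ have indices $m$ and $m'$. If $m=m'$, their ratio
is a nontrivial $N$th root of unity. Otherwise,
\[
 |\omega-\omega'|\ge|\omega^N-\omega'^N|/N\ge\tfrac4N\dist{N(m-m')\cdot\varphi}.
\]
Assumption~\ref{as:dio} with $\eta=1/2$ gives the separation
$\Delta=c\,t^{-r-1/2}$.

Next, let $P(h)=\prod_i\dist{h\varphi_i}$ and fix $\eta>0$. We claim that
\begin{equation}\label{eq:recip}
 \sum_{h=1}^H\frac1{P(h)}=O(H^{1+2\eta}).
\end{equation}
By Assumption~\ref{as:dio}, $P(h)\ge\delta:=c_\eta H^{-1-\eta}$ for $1\le h\le H$.
Sort these $h$ into $O(\log^r(2H))$ groups according to the powers of two $\epsilon_i$
with $\epsilon_i/2<\dist{h\varphi_i}\le\epsilon_i$. In a nonempty group, the points
$h\varphi$ lie modulo $\Z^r$ in the box $\prod_i[-\epsilon_i,\epsilon_i]$. Its volume
$V$ satisfies $\delta\le V\le4^rP(h)$. Cut the box into at most $2V/\delta$ parallel
slabs of volume less than $\delta$. Two points in one slab would give
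$P(|h-h'|)<\delta$, which is impossible. Each group thus contributes at most
$2\cdot4^r/\delta$, which proves~\eqref{eq:recip}.

Summing geometric series on each cube gives
$|\sum_{\omega\in\Gamma_t}\omega^h|=O(t^{1/4}/P(h))$. Let $s=1-t^{-2r-2}$ and
$|\zeta|=1$. We expand the logarithm and apply~\eqref{eq:recip} to dyadic ranges of
$h$, with $\eta$ small enough:
\[
 \Bigl|\log\prod_{\omega\in\Gamma_t}|\zeta-s\omega|\Bigr|
 \le\sum_{h\ge1}\frac{s^h}h\Bigl|\sum_{\omega\in\Gamma_t}\omega^h\Bigr|
 =O\bigl(t^{1/4}(1-s)^{-2\eta}\bigr)=O(t^{3/10}).
\]
We also have $\sqrt s\,|\zeta-\omega|\le|\zeta-s\omega|\le|\zeta-\omega|+1-s$. With
$n=|\Gamma_t|$, it follows that
\[
 |a_\omega(\zeta)|\le\frac{s^{-n/2}}{1-s}\,e^{O(t^{3/10})},\qquad
 |a_\omega(\omega)|\ge\Bigl(1+\frac{1-s}\Delta\Bigr)^{-n}e^{-O(t^{3/10})}.
\]
Since $n(1-s)/\Delta\to0$ and $3/10<1/3$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:size}}

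Put $\ell=\log(1/\varepsilon)$. Proposition~\ref{prop:lti} with $t=\ell+\sqrt\ell$
gives the upper bound. For the lower bound, let an LTI method of order $n$ have
asymptotic error at most $\varepsilon$ on $\Ca$. We show that its sensitivity function
$R=1/(1-\mu G)$ is small at many harmonics, but only on a short part of the unit
circle. All instances in this proof have $d=1$.

{\it Stability.}
For $F=\frac h2z^2$ with $h\in[\mu,L]$, the error is $C(A+hBC)^kx_0$. Its upper limit
in modulus is at most $\varepsilon$ for every $x_0$, so by scaling it tends to zero.
Taking $x_0=B$ shows that $G/(1-hG)$ has no pole in $|\zeta|\ge1$. In that region, $G$
therefore avoids $[1/L,1/\mu]$, and $R$ is analytic with $R(\infty)=1$.

{\it Values at the harmonics.}
Take $F=\frac\mu2(z-e^{-\deg\omega}\operatorname{Re}\chi_\omega(\tau))^2$ and $x_0=0$.
Up to a vanishing transient, the error is
$-e^{-\deg\omega}\operatorname{Re}(R(\omega)\omega^k)$. The mean square of this
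sequence is at least $\frac12e^{-2\deg\omega}|R(\omega)|^2$, so
$|R(\omega)|\le\sqrt2\,\varepsilon\,e^{\deg\omega}$. Fix $\delta\in(0,1)$ and put
$s=\sqrt2\,e^{-\delta\ell}$. Then
\[
 \Omega_{(1-\delta)\ell}\subseteq E:=\{\zeta:|\zeta|=1,\ |R(\zeta)|\le s\}.
\]

{\it Length of $E$.}
We use the conformal map of gain margin theory~\cite{Tan}; compare~\cite{WPS}. On
$|\zeta|\ge1$, the function $\Psi=\kappa-(\kappa-1)R=(1-LG)/(1-\mu G)$ avoids
$(-\infty,0]$. Its principal square root has positive real part, so
\[
 g=\frac{\sqrt\kappa-\sqrt\Psi}{\sqrt\kappa+\sqrt\Psi}
  =\frac{(\kappa-1)R}{(\sqrt\kappa+\sqrt\Psi)^2}
\]
is analytic there, with $|g|\le\min\{1,|R|\}$ and $g(\infty)=\rHB$. Let $|E|$ denote
the length of $E$. Subharmonicity of $\log|g|$ gives
\[
 \log\rHB\le\frac1{2\pi}\int_{|\zeta|=1}\log|g|\,|d\zeta|\le\frac{|E|}{2\pi}\log s.
\]
Hence $|E|=O(1/(\delta\ell))$, uniformly over methods. In particular, $E$ is not the
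whole circle when $\ell$ is large.

{\it Counting.}
Since $R$ has degree at most $n$, the set $E$ is where a nonzero real trigonometric
polynomial of degree at most $n$ is nonpositive. This polynomial has at most $2n$
zeros, counted with multiplicity, and each component of $E$ accounts for at least two.
So $E$ has at most $n$ components. By Lemma~\ref{lem:nodes}, an arc of length $l$
contains at most $1+O(l\,\ell^{r+1/2})$ points of $\Omega_\ell$. Therefore,
\[
 |\Omega_{(1-\delta)\ell}|\le n+O(\ell^{r-1/2}/\delta).
\]
By~\eqref{eq:count}, $n\ge((1-\delta)^rv-o(1))\ell^r$. Letting $\delta\to0$ completes
the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}

We need two lemmas. The first is a version of the resisting oracle of Nemirovsky and
Yudin~\cite{NY}.

Fix a horizon $K$, a Euclidean space $\HH$, and a subspace $V_0\subseteq\HH$. For
$j=0,\dots,K-1$, an \emph{adversary} receives a query $y_j\in V_j$, answers with a
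vector $g_j\in\HH$, and sets $V_{j+1}=V_j+\operatorname{span}\{g_j\}$. At the end of
the play, it exhibits an instance $F^\circ\in\K$ on $\HH$ with
$\nabla_yF^\circ(y_j,\tau_j)=g_j$ for all $j<K$. We write $y^\star$ for the optimizer
of $F^\circ$.

\begin{lemma}[Resisting oracle]\label{lem:resist}
For every adversary and every method, there are a play and an instance in $\K$ on
which the method satisfies $\|e_j\|\ge\|y_j-y^\star(\tau_j)\|$ for all $j<K$.
\end{lemma}

\begin{proof}
Let $d=\dim\HH+K$. We build a linear isometry $T:\HH\to\R^d$, starting from an
arbitrary one on $V_0$. When the method selects $z_j$, write $z_j=Ty_j+q_j$ with
$y_j\in V_j$ and $q_j\perp TV_j$, and submit $y_j$ to the adversary. If
$V_{j+1}\ne V_j$, map a unit vector of $V_{j+1}\cap V_j^\perp$ to a unit vector
orthogonal to $TV_j$ and to $q_0,\dots,q_j$. Return $w_j=Tg_j+\mu q_j$ to the method.

After $K$ steps, extend $T$ to $\HH$ in the same manner. Then every $q_j$ is
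orthogonal to $T\HH$. The instance
\[
 F(z,\tau)=F^\circ(T^\tp z,\tau)+\tfrac\mu2\|z-TT^\tp z\|^2
\]
belongs to $\K$, has gradient $w_j$ at $(z_j,\tau_j)$, and has optimizer $Ty^\star$.
The method is deterministic, so it selects the same points on $F$. Finally,
$\|e_j\|^2=\|y_j-y^\star(\tau_j)\|^2+\|q_j\|^2$.
\end{proof}

Now fix $k$ and $t$. Let $n=|\Gamma_t|$ and $K=k+n$, and define
\[
 \beta(\tau)=\bigl(e^{-\deg\omega}\xi_\omega(\tau)\bigr)_{\omega\in\Gamma_t}\in\R^n,
 \qquad
 \mathcal B=\begin{bmatrix}\beta(\tau_k)&\cdots&\beta(\tau_{K-1})\end{bmatrix}.
\]
The Fourier coefficient of $\beta$ at each $\omega$ has norm at most
$e^{-\deg\omega}$. Up to unitary and diagonal factors, $\mathcal B$ is a Vandermonde
matrix, so
\begin{equation}\label{eq:vand}
 |\det\mathcal B|=\prod_{\omega\in\Gamma_t}e^{-\deg\omega}\,|a_\omega(\omega)|^{1/2}.
\end{equation}
The second lemma shows that each gradient reduces this volume by at most the factor
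$\rho$.

\begin{lemma}[Volume bound]\label{lem:vol}
Let $\K=\Ca$ and $\rho=\rHB$, or let $\K=\C$, $r\ge1$, and $\rho=\gamma$. There is an
adversary such that every play satisfies
\[
 \prod_{j=k}^{K-1}\|y_j-y^\star(\tau_j)\|\ge\kappa^{-n}\rho^K|\det\mathcal B|.
\]
\end{lemma}

\begin{proof}
{\it The class $\Ca$.}
The map $x(\zeta)=\frac{L+\mu}2-\frac{L-\mu}4(\zeta+\zeta^{-1})$ sends the unit circle
onto $[\mu,L]$, and $x(\rho)=0$. Let $\nu$ be the image under this map of the Poisson
probability measure $\frac{1-\rho^2}{2\pi|\zeta-\rho|^2}|d\zeta|$. Let $\HH$ be the
space of $\R^n$-valued polynomials in $x$ of degree at most $K$, with the inner
product of $L^2(\nu)$. Let $V_0$ consist of the constants.

Let $Q$ be multiplication by $x$ followed by orthogonal projection onto $\HH$. It is
self-adjoint with spectrum in $[\mu,L]$. The adversary answers with the gradients of
\[
 F^\circ(y,\tau)=\tfrac12\langle y,Qy\rangle-\mu\langle\beta(\tau),y\rangle.
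\]
The Hessian is constant and $y^\star=\mu Q^{-1}\beta$, so $F^\circ\in\Ca$. By
induction, the elements of $V_j$ have degree at most $j$. Thus
$g_j(x)=xy_j(x)-\mu\beta(\tau_j)$ and $V_{j+1}=V_j+\operatorname{span}\{xy_j\}$.

We claim that the determinant of any $n$ elements of $V_j$ is a polynomial of degree
at most $j$. This is clear for $j=0$. Expand a determinant with columns in $V_{j+1}$
by multilinearity. The terms in which $xy_j$ occurs twice vanish. Since $y_j\in V_j$,
each remaining term is a determinant with columns in $V_j$, multiplied by a constant
or by a constant times $x$. This proves the claim.

Consequently, $\Delta(x)=\det[g_k(x)\ \cdots\ g_{K-1}(x)]$ has degree at most $K$, and
$|\Delta(0)|=\mu^n|\det\mathcal B|$. The function $\zeta^K\Delta(x(\zeta))$ is a
polynomial in $\zeta$, so the logarithm of its modulus is subharmonic. We use this at
$\zeta=\rho$, and then apply the inequalities of Hadamard and Jensen:
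\[
 \log\bigl(\rho^K|\Delta(0)|\bigr)\le\int\log|\Delta|\,d\nu
 \le\sum_{j=k}^{K-1}\int\log\|g_j(x)\|\,d\nu(x)
 \le\sum_{j=k}^{K-1}\log\|g_j\|_{\HH}.
\]
Since $\|g_j\|_\HH\le L\|y_j-y^\star(\tau_j)\|$, the bound follows.

{\it The class $\C$ with $r\ge1$.}
Let $\HH=\R^n\oplus\R^K$ and $V_0=\{0\}$, and let $u_0,\dots,u_{K-1}$ be an
orthonormal basis of $\R^K$. As in the static lower bound of~\cite{GIGM}, the adversary
tilts each gradient toward a new direction as far as~\eqref{eq:sector} allows. With
$\delta_j=y_j-\beta(\tau_j)$, it answers
\[
 g_j=\tfrac{L+\mu}2\sqrt{1-\gamma^2}\,
 \Bigl(\sqrt{1-\gamma^2}\,\delta_j+\gamma\|\delta_j\|\,u_j\Bigr).
\]
By induction, $V_j\subseteq\R^n\oplus\operatorname{span}\{u_0,\dots,u_{j-1}\}$. So
$\delta_j\perp u_j$, and a direct computation gives
$\|g_j-\frac{L+\mu}2\delta_j\|=\frac{L-\mu}2\|\delta_j\|$. Hence there is a symmetric
orthogonal matrix $H_j$ such that $g_j=Q_j\delta_j$ with
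$Q_j=\frac{L+\mu}2I+\frac{L-\mu}2H_j$.

The phases are distinct because $r\ge1$. We may therefore set $Q(\tau_j)=Q_j$ for
$j<K$, and $Q(\tau)=\mu I$ at all other $\tau$. The instance
$F^\circ(y,\tau)=\frac12(y-\beta(\tau))^\tp Q(\tau)(y-\beta(\tau))$ belongs to $\C$,
agrees with the answers, and has optimizer $\beta$.

Let $P_j$ be the orthogonal projection onto $V_j^\perp$. Let $\operatorname{vol}_j$ be
the volume of the parallelepiped spanned by
$P_j\beta(\tau_k),\dots,P_j\beta(\tau_{K-1})$, so that
$\operatorname{vol}_0=|\det\mathcal B|$. We claim that
$\operatorname{vol}_{j+1}\ge\gamma\operatorname{vol}_j$.

This is clear if $\delta_j=0$. Otherwise, $P_{j+1}=(I-\hat g\hat g^\tp)P_j$, where
$\hat g$ is the unit vector along
$\sqrt{1-\gamma^2}\,P_j\delta_j+\gamma\|\delta_j\|u_j$. The latter vector has norm at
most $\|\delta_j\|$, so $\langle\hat g,u_j\rangle\ge\gamma$. The subspace $P_j\R^n$ is
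orthogonal to $u_j$. The projection $g'$ of $\hat g$ onto this subspace thus has
$\|g'\|^2\le1-\gamma^2$. On this subspace, $I-\hat g\hat g^\tp$ multiplies squared
volumes by $\det(I-g'g'^\tp)=1-\|g'\|^2\ge\gamma^2$. This proves the claim.

Since $y_j\in V_K$, we have $\|y_j-\beta(\tau_j)\|\ge\|P_K\beta(\tau_j)\|$. By
Hadamard's inequality, the product in the lemma is at least
$\operatorname{vol}_K\ge\gamma^K|\det\mathcal B|$.
\end{proof}

We can now prove the theorem. In the two cases of Lemma~\ref{lem:vol}, the upper
bounds on $\E_k$ are Propositions~\ref{prop:dil} and~\ref{prop:hb}. For the lower
bounds, Lemmas~\ref{lem:resist} and~\ref{lem:vol} give
\[
 \E_k(\K)\ge\kappa^{-1}\rho^{1+k/n}\,|\det\mathcal B|^{1/n}.
\]
By~\eqref{eq:count} and $\Omega_t\subseteq\Gamma_t\subseteq\Omega_{t+o(t)}$, we have
$n\sim vt^r$, and the average degree on $\Gamma_t$ is $\frac r{r+1}t+o(t)$. With
\eqref{eq:vand} and Lemma~\ref{lem:nodes}, this yields
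\[
 \log\frac1{\E_k(\K)}\le(1+o(1))\frac{k\log(1/\rho)}{vt^r}+\frac{r}{r+1}\,t+o(t).
\]
For $t=((r+1)k\log(1/\rho)/v)^{1/(r+1)}$, the right side is $(1+o(1))t$, as required.

It remains to treat $\K=\C$ with $r=0$, where~\eqref{eq:law} reads
$\E_k=\rTM^{(1+o(1))k/N}$. We use two static results on functions in $\F$ whose
minimizer lies in the unit ball.
\begin{itemize}
\item The triple momentum method is LTI. Started at zero, its $j$th query is within
$O(\rTM^j)$ of the minimizer~\cite{VFL}.
\item In dimension $2j+1$, the output of every deterministic method that makes at most
$j$ first-order queries has worst-case distance at least $\kappa^{-1/4}\rTM^j$ from
the minimizer~\cite[Corollary~3]{DT}.
\end{itemize}
Run one copy of the triple momentum method on each of the $N$ phases. This is an LTI
method, and by scaling its error on $\C$ is $O(\rTM^{k/N})$. Conversely, let
$F(\cdot,\tau_k)$ be any function in $\F$ with minimizer in the unit ball, and let
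$F(z,\tau)=\frac\mu2\|z\|^2$ at the other phases. Then $F\in\C$, and $z_k$ is selected
after only $\lfloor k/N\rfloor$ queries to $F(\cdot,\tau_k)$. Hence
$\E_k(\C)\ge\kappa^{-1/4}\rTM^{k/N}$. \qed

\end{document}
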